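# Discrete Inverse Optimal Transport from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Optimal Transport (IOT) asks which costs make an observed coupling optimal. Chiu, Wang and Shafto answered this for entropy regularized transport and a positive $m\times n$ coupling. The admissible costs are those whose kernel has the cross ratios of the coupling, and they form a flat set of dimension $m+n-1$. Existing proofs first obtain row and column scaling factors, from Sinkhorn scaling or from Lagrange duality, and the cross-ratio statement is reached by eliminating them. We give a proof that never introduces these factors. A single inequality compares two couplings through cross ratios, and exchanging the roles of the couplings gives the two directions of the theorem. The only estimate used is $\ln y\le y-1$.

## 1. Introduction

Inverse Optimal Transport (IOT) seeks the cost behind an observed matching, such as a table of migration flows (Stuart & Wolfram, 2020) or of marriages (Dupuy et al., 2019). Many costs explain the same table, so inference has to begin with a description of all of them. Chiu et al. (2022, Theorem 3.6) gave this description in terms of cross ratios. Their analysis of priors and noise, and their samplers, rest on it.

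The theorem mentions only costs and couplings. Its known proofs, however, depend on an existence theorem for auxiliary scaling factors, which is taken from the forward problem. In the inverse problem the coupling is already given, and it can be compared with its competitors directly.

This note contributes: (1) one inequality that yields necessity, sufficiency and uniqueness of the optimal coupling; (2) a self-contained proof of the full theorem, for all $m,n\ge2$ and every regularization parameter, with no matrix scaling, multipliers, differentiation, induction or rank computation. The theorem itself is not new.

**Notation:** $\mathbb R^*=[0,\infty)$. Matrices are $m\times n$ with $m,n\ge 2$. The entries of $A$ are $a_{jl}$, except that those of $K$ are written $\kappa_{jl}$. The indices $i,j$ label rows and $k,l$ label columns. A matrix is *positive* if all its entries are. Exponentials and logarithms act entrywise, and $0\ln 0=0\cdot\infty=0$.

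## 2. Background and Related Work

Let $T$ be a positive matrix whose entries sum to $1$. Let $U$ be the set of *couplings* with the marginals of $T$, that is, the non-negative matrices with the same row sums and column sums as $T$.

**Entropy regularized optimal transport** with parameter $\lambda>0$ and cost $C\in[0,\infty]^{m\times n}$ minimizes $\langle C,Q\rangle-\frac1\lambda H(Q)$ over $Q\in U$, where $H(Q)=-\sum_{j,l} q_{jl}\ln q_{jl}$. Write $F$ for $\lambda$ times this objective. For finite $C$ the *kernel* $K=e^{-\lambda C}$ is positive, and

$$F(Q)=\sum_{j,l}q_{jl}\ln\frac{q_{jl}}{\kappa_{jl}}. \tag{1}$$

**Inverse optimal transport** asks for the set $\Phi^{-1}(T)$ of costs $C$ such that $\operatorname{argmin}_U F=\{T\}$.

**Swaps** provide competitors to $T$. For $i\ne j$ and $k\ne l$, the *$\epsilon$-swap* of $T$ at $(i,j,k,l)$ adds $\epsilon$ to $t_{ik}$ and $t_{jl}$, and subtracts $\epsilon$ from $t_{il}$ and $t_{jk}$. For small $\epsilon>0$ it is a positive element of $U$ other than $T$.

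**Remark 2.1.** If $C$ has an infinite entry, then $F(T)=\infty$. A small swap is then at least as good as $T$, so $C\notin\Phi^{-1}(T)$. Hence we take $C$ finite from now on.

**Related Work.** Chiu et al. (2022) argue in three steps. Their Proposition 3.3 shows that $T$ is optimal exactly when $K=D^rTD^c$ for positive diagonal matrices $D^r,D^c$. It uses the convergence of Sinkhorn scaling to the optimal coupling (Cuturi, 2013) and results on the limits of such scalings (Pretzel, 1980; Rothblum & Schneider, 1989). Their Lemma 3.5 converts this condition into equality of cross ratios by induction on $m+n$. The dimension then comes from a count of independent cross ratios.

The shortest published route that we know replaces Sinkhorn scaling by Lagrange multipliers, as in Peyré & Cuturi (2019, Proposition 4.3). Bao et al. (2025, Lemma 1 and Propositions 1–2) carry it out for square matrices and a class of Bregman regularizers that includes entropy. From the Karush–Kuhn–Tucker (KKT) conditions they identify the admissible costs with a translate of the space of matrices $(a_j+b_l)$. The cross-ratio form needs a further conversion. Bao et al. (2026) quote this description, and Dong et al. (2026) also work from the KKT conditions. On Polish spaces, Bernton et al. (2022, Proposition 2.2) characterize optimality by *cyclical invariance*, which is the cross-ratio condition for cycles of every length. They point out that a first-order variation yields this condition in the discrete case.

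The ingredients below are classical. Lemma 3.2 is Gibbs' inequality, rewritten through the three-point identity for relative entropy (Csiszár, 1975). Swaps are the basic moves on contingency tables (Diaconis & Sturmfels, 1998). Testing optimality at the competitor instead of the candidate is the device of Minty (1962). The cross ratios through the first row and column appear in Remark 3.9 of Chiu et al. (2022). What we have not seen elsewhere is the arrangement: the inequality is stated directly in cross ratios, and then used for both directions. No cited result is used in the proofs.

## 3. Inverse Optimal Transport and Cross Ratios

**Definition 3.1** (Chiu et al., 2022). The **cross ratios** of a positive matrix $A$ are the numbers

$$r_{ijkl}(A)=\frac{a_{ik}\,a_{jl}}{a_{il}\,a_{jk}}.$$

We write $A\overset{c.r.}{\sim}B$ when $r_{ijkl}(A)=r_{ijkl}(B)$ for all $i,j,k,l$.

A cross ratio equals $1$ when $i=j$ or $k=l$, and exchanging $k$ with $l$ inverts it.

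### 3.1. The set of costs

The following inequality ties cross ratios to the objective. Complete proofs of the lemma and the theorem are in Appendix A.

**Lemma 3.2.** *Let $P\neq Q$ be in $U$, with $P$ positive. For any fixed row $i$ and column $k$,*

$$F(Q)-F(P)\;>\;\sum_{j,l}(q_{jl}-p_{jl})\,\ln\frac{r_{ijkl}(P)}{r_{ijkl}(K)}. \tag{2}$$

If $T$ has the cross ratios of $K$, take $P=T$. The right side vanishes, so $T$ beats every other coupling. If some cross ratio is wrong, take $Q=T$ and let $P$ be a small swap toward the correct value. The right side is a single positive term, so $P$ beats $T$. This gives:

**Theorem 3.3** (Chiu et al., 2022, Theorem 3.6). *For every positive $m\times n$ coupling $T$ and every $\lambda>0$,*

$$\Phi^{-1}(T)=\{C\in(\mathbb R^*)^{m\times n}\mid K=e^{-\lambda C}\overset{c.r.}{\sim}T\}. \tag{3}$$

*This set equals $L\cap(\mathbb R^*)^{m\times n}$, where $L$ is the affine subspace defined by*

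$$c_{jl}=c_{j1}+c_{1l}-c_{11}-\tfrac1\lambda\ln r_{1j1l}(T)\qquad(j,l\ge2). \tag{4}$$

*Both $L$ and $\Phi^{-1}(T)$ have dimension $m+n-1$.*

The original statement has $\lambda=1$, and calls $L\cap(\mathbb R^*)^{m\times n}$ a hyperplane embedded in $(\mathbb R^*)^{m\times n}$.

**Example 3.4.** Take $\lambda=1$ and $T=\frac1{12}\begin{pmatrix}1&2&3\\2&3&1\end{pmatrix}$, the running example of Chiu et al. (2022). Then Eq. (4) reads

$$c_{22}=c_{21}+c_{12}-c_{11}+\ln\tfrac43,\qquad c_{23}=c_{21}+c_{13}-c_{11}+\ln 6,$$

with four free entries. The cost $C=0$ fails, since $r_{1212}(T)=3/4$ and $r_{1212}(K)=1$. The $\epsilon$-swap $P$ at $(1,2,1,2)$ keeps $r_{1212}(P)<1$ for $0<\epsilon<1/96$. By Lemma 3.2, each of these swaps improves on $T$.

### 3.2. Comparison with earlier proofs

| | Chiu et al. (2022) | Multiplier route (Bao et al., 2025) | This note |
|---|---|---|---|
| Result relied on | Convergence of Sinkhorn scaling, and structure of its limit | KKT theorem and strict convexity | $\ln y\le y-1$ |
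| Auxiliary objects shown to exist | Diagonal scalings | Dual potentials | None |
| Passage to cross ratios | Induction on $m+n$ | Separate conversion | Already in Eq. (2) |
| Dimension | Count of independent cross ratios | Rank of $(a,b)\mapsto(a_j+b_l)$ | Number of entries in one row and one column |

The multiplier route is also brief once the KKT theorem is granted, and it covers other regularizers. But that theorem is what supplies the link between optimality and the form of $C$. Appendix A proves the link as well.

**Remark 3.5.** The diagonal scalings now follow from the theorem, in closed form. Exponentiating Eq. (4) gives

$$\kappa_{jl}=\frac{\kappa_{j1}}{t_{j1}}\cdot t_{jl}\cdot\frac{\kappa_{1l}\,t_{11}}{t_{1l}\,\kappa_{11}},$$

which also holds trivially when $j=1$ or $l=1$. Thus $K=D^rTD^c$. Conversely, diagonal factors cancel in every cross ratio. This recovers the positive case of Proposition 3.3 of Chiu et al. (2022).

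**Remark 3.6.** The coupling enters Eq. (4) only through the constant terms. So the subspaces $L$ of two positive couplings are equal or parallel, which is the fact behind the treatment of observation noise in Chiu et al. (2022).

## 4. Conclusion

The cross-ratio description of discrete IOT follows from one inequality, applied with the observed coupling in each of its two positions. The argument needs no existence theory for the forward problem. It also shows that the first row and column of the cost serve as coordinates on the solution set.

## A. Proofs

**Lemma 3.2.** *Let $P\neq Q$ be in $U$, with $P$ positive. For any fixed row $i$ and column $k$,*

$$F(Q)-F(P)\;>\;\sum_{j,l}(q_{jl}-p_{jl})\,\ln\frac{r_{ijkl}(P)}{r_{ijkl}(K)}.$$

*Proof.* Put $g_{jl}=\ln(p_{jl}/\kappa_{jl})$, so that the logarithm on the right is $g_{jl}+g_{ik}-g_{il}-g_{jk}$. Each of the last three terms is independent of $j$ or of $l$. They contribute nothing, because every row and column of $Q-P$ sums to zero. Since $F(P)=\sum_{j,l} p_{jl}g_{jl}$, the left side minus the right side is

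$$F(Q)-\sum_{j,l}q_{jl}\,g_{jl}\;=\;\sum_{j,l}q_{jl}\ln\frac{q_{jl}}{p_{jl}}\;>\;\sum_{j,l}(q_{jl}-p_{jl})\;=\;0.$$

Here we used $q\ln(q/p)\ge q-p$, with equality only if $q=p$. This is clear for $q=0$, and for $q>0$ it is $\ln y\le y-1$ at $y=p/q$. $\square$

**Theorem 3.3.** *A cost $C\in(\mathbb R^*)^{m\times n}$ lies in $\Phi^{-1}(T)$ if and only if $K\overset{c.r.}{\sim}T$, and if and only if $C\in L$. Both $L$ and $\Phi^{-1}(T)$ have dimension $m+n-1$.*

*Proof.* The **if direction** [$K\overset{c.r.}{\sim}T\Rightarrow C\in L\Rightarrow C\in\Phi^{-1}(T)$]: Eq. (4) is the equation $r_{1j1l}(K)=r_{1j1l}(T)$ written in logarithms, which gives the first implication. For the second, apply Lemma 3.2 with $P=T$ and $i=k=1$. Every logarithm in Eq. (2) vanishes, so $F(Q)>F(T)$ for all $Q\ne T$ in $U$.

The **only if direction** [$C\in\Phi^{-1}(T)\Rightarrow K\overset{c.r.}{\sim}T$]: Suppose $r_{ijkl}(T)\neq r_{ijkl}(K)$ for some indices. Then $i\ne j$ and $k\ne l$. After exchanging $k$ and $l$ if necessary, $r_{ijkl}(T)<r_{ijkl}(K)$. Let $P$ be the $\epsilon$-swap of $T$ at $(i,j,k,l)$, with $\epsilon>0$ so small that $P$ is positive and still $r_{ijkl}(P)<r_{ijkl}(K)$. Apply Lemma 3.2 with $Q=T$. The terms in row $i$ and column $k$ vanish, and elsewhere $T$ and $P$ differ only at $(j,l)$. Hence

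$$F(T)-F(P)\;>\;-\epsilon\,\ln\frac{r_{ijkl}(P)}{r_{ijkl}(K)}\;>\;0,$$

so $T$ is not optimal.

The **dimension**: Eq. (4) leaves the $m+n-1$ entries of the first row and column free, and gives every other entry as an affine function of them. So $\dim L=m+n-1$. The cost $-\frac1\lambda\ln T$ has kernel $T$, so it lies in $L$, and it is positive because $0<t_{jl}<1$. Therefore $\Phi^{-1}(T)=L\cap(\mathbb R^*)^{m\times n}$ contains a neighborhood of this point in $L$, and has the same dimension. $\square$
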